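# Exact volatility of a conventional minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate rigorously the stationary volatility of an on-line minority game (MG) in which every agent plays his or her best strategy. The game has two Gaussian inner-product strategies per agent, Gaussian random information, the sign payoff of Challet and Zhang, and a *tabula rasa* start. The result holds for every ratio $\alpha$ of information dimension to number of agents, except the critical value $\alpha_c\approx0.3374$. Throughout the non-ergodic phase $\alpha<\alpha_c$ we obtain a new explicit formula. For $\alpha>\alpha_c$ the approximation of Challet, Marsili and Zecchina turns out to be exact. We assume neither time-translation invariance nor self-averaging. For sufficiently small $\alpha$ we prove the new formula for the linear payoff as well.

## 1. Introduction

In the minority game [1], $N$ traders respond to public information and each tries to act against the majority. The main observable is the volatility, the mean square of the total bid. A transition at $\alpha_c\approx0.3374$ separates an ergodic phase from a non-ergodic one, in which the volatility depends on the initial scores.

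Galla, Coolen and Sherrington [2] call an MG *conventional* if agents select their best strategy. They point out that the volatility of such games depends on the short-time dynamics, so that only approximations were available, and below $\alpha_c$ only for $\alpha\to0$. They obtained an exact volatility by passing to a spherical game, in which strategies are mixed linearly (see also [3]).

For conventional games, replica theory [4] and generating functional analysis [5, 6] give approximate formulae above $\alpha_c$. The work closest to ours is that of Marsili and Challet [7]. They *assume* that the volatility is self-averaging. The scores then follow a Langevin equation whose temperature is set by the volatility itself. They show that its stationary measure factorises above $\alpha_c$. Below $\alpha_c$ they solve the self-consistency condition by Monte Carlo sampling, and analytically for small learning rate.

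In this paper we keep the best-strategy rule and determine the volatility in both phases. We use the inner-product strategies of Cavagna et al. [8], in the Gaussian form of [9], with the original sign payoff [1]. To our knowledge this is the first exact volatility for a conventional MG in its non-ergodic phase.

The main difficulty is the feedback between volatility and temperature, which could in principle sustain macroscopic oscillations. We exclude these with a Lyapunov function built from an optimal transport map. This reduces the dynamics to a comparison of two volumes, and then to inequalities for a single agent.

Several ingredients have known precedents.

- The transport step adapts Gromov's isoperimetric argument (see [10]) and Krylov's estimate for diffusions [11].
- Taking moments conditionally on a mean-field solution follows Bolthausen and Ding and Sun [12].
- The volume computed in section 4.4 is a replica-symmetric free energy of Shcherbina–Tirozzi type [13].
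- Lemma 5 is a quantitative one-dimensional form of the Gaussian (B)-inequality with free translation [14], proved in the manner of Talagrand [15].

## 2. Model Definitions

Let $p/N\to\alpha$. Agent $i$ holds two fixed strategies $R_{i1},R_{i2}$, and at round $t$ all agents observe the information $\eta(t)$. All these vectors are independent standard Gaussians in $\mathbb R^p$. Strategy $j$ prescribes the bid $R_{ij}\cdot\eta(t)/\sqrt p$. Each agent uses the strategy with the higher score, the first one in case of a tie. The total bid $A(t)$ is $N^{-1/2}$ times the sum of the bids. Scores start at zero and evolve as

$$\Pi_{ij}(t+1)=\Pi_{ij}(t)-p^{-1/2}\,R_{ij}\cdot\eta(t)\;\mathsf g(A(t)).$$

The *sign payoff* is $\mathsf g(A)=\operatorname{sgn}A$, and the *linear payoff* is $\mathsf g(A)=A$.

Let $X$ be the matrix with rows $(R_{i1}-R_{i2})/\sqrt{2p}$, and let $\Omega=\sum_i(R_{i1}+R_{i2})/\sqrt{2p}$. These are independent, with entries of variance $1/p$ and $N/p$. The score differences are proportional to $Xy(t)$, where $y(0)=0$ and

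$$y(t+1)=y(t)-\gamma\,\eta(t)\,\mathsf g(A(t)),\qquad A(t)=\frac{U(y(t))\cdot\eta(t)}{\sqrt{2N}},\tag{1}$$

$$U(y)=\Omega+X^Ts,\qquad s=\operatorname{sgn}(Xy).$$

Decisions are invariant under rescaling of $y$, so we may choose $\gamma>0$ freely. The instantaneous volatility is the conditional variance of $A(t)$,

$$\sigma_t^2=|U(y(t))|^2/2N .$$

Random trading gives the value $1$.

The answer is expressed through an odd function $m(\xi)$ of a Gaussian field $\xi\sim N(0,1/\kappa)$. In both phases we put

$$Q=\mathbb E\,m^2,\qquad V=1-Q,\qquad \alpha=\kappa(1+Q).\tag{2}$$

**Ergodic phase.** Let $m(\xi)=\max(-1,\min(1,\xi))$. Then $\alpha$ increases strictly with $\kappa$. Define $\alpha_c\approx 0.3374$ by $\mathbb E[m(\xi-m)]=1$. For $\alpha>\alpha_c$ put $\phi=\mathbb P(|\xi|<1)$ and

$$\sigma^2=\tfrac12(V+H),\qquad H=(1+Q)(1-\phi/\alpha)^2.\tag{3}$$

This is the formula of [4].

**Non-ergodic phase.** For $b>0$ let $\rho_\xi(x)$ be the probability density proportional to $\exp(-x^2/2-b|x|+b\xi x)$. Let $m(\xi)$ be the mean of $\operatorname{sgn}x$ under it:

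$$m(\xi)=\frac{M(b-b\xi)-M(b+b\xi)}{M(b-b\xi)+M(b+b\xi)},\qquad M(t)=\int_0^\infty e^{-tx-x^2/2}\,dx .$$

Fix $\kappa$ by the first of the following equations, and define $\sigma^2$ by the second:

$$\mathbb E[m(\xi-m)]=1,\qquad\qquad \sigma^2=\frac12\Big(1-Q+\frac{\alpha}{b^2}\Big).\tag{4}$$

These equations can be solved for every $\alpha<\alpha_c$. Write $a=m'(\xi)$ and $e_\xi(x)=|x|-mx\ge0$. Differentiation and integration by parts under $\rho_\xi$ give

$$\mu:=\mathbb E_\xi x=b(\xi-m),\quad \operatorname{Var}_\xi x=1-a,\quad b\,\mathbb E_\xi e_\xi=a,\quad D:=1-m^2+\frac a{b^2}=\frac{2\rho_\xi(0)}b.\tag{5}$$

Thus $0<a<1$, and $m(\xi-m)$ increases from $0$ to $\infty$ with $|\xi|$. So (4) determines $\kappa$ uniquely and continuously in $b$. Gaussian integration by parts gives $\alpha=\mathbb E a$. This tends to $0$ as $b\to0$. It tends to $\alpha_c$ as $b\to\infty$, because $m$ tends to its ergodic form. For given $\alpha<\alpha_c$ we take any corresponding $b$.

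**Theorem 1.** *Consider the game above with the sign payoff and $\alpha\ne\alpha_c$. Let $\sigma^2$ be given by (4) if $\alpha<\alpha_c$, and by (3) if $\alpha>\alpha_c$. For every $\delta>0$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P_\eta\big(|\sigma_t^2-\sigma^2|>\delta\big)\longrightarrow0\qquad(N\to\infty)$$

*in probability over the strategies. If $\alpha<\alpha_c$, the $\limsup$ may be replaced by evaluation at any $T=T_N$ with $T_N/N\to\infty$.*

**Theorem 2.** *There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, the same statements hold for the linear payoff.*

We write $\Sigma=2\sigma^2$. Constants $c,C>0$ may depend on $\alpha$. With probability tending to one,

$$\|X\|\le C,\qquad c\sqrt N\le|\Omega+X^Ts|\le C\sqrt N\quad\text{for all }s\in\{\pm1\}^N.\tag{6}$$

The lower bound is a union bound, since each of these vectors has law $N(0,(2N/p)I)$. In particular $\sigma_t^2$ is bounded, so the theorems also identify the time average of $\mathbb E_\eta A(t)^2$.

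## 3. Macroscopic Dynamics

Until section 5 we use the sign payoff. We follow the projection of $y(t)$ on a subspace $L$ of dimension $n\ge cN$. Below $\alpha_c$ we take $L=\mathbb R^p$. Above $\alpha_c$ we set $b=1$, the space $L$ is spanned by the rows of the non-frozen agents, and $U$ is evaluated with the other decisions frozen (section 4.5).

Given a bounded set $K\subset L$ of positive volume $|K|$, define on $L$

$$\lambda=\frac{|U|}{\sqrt{N\Sigma}},\qquad \mathcal E=\frac bn\,U\cdot y,\qquad h=\frac bn\sup_{z\in K}U\cdot z,$$

$$G=\Big[1+\frac{h-\mathcal E}{\lambda}+\varepsilon\,\mathbf 1_{|\lambda-1|\ge\delta}\Big]_+,\qquad \tilde G(y)=\sup_{|y'-y|<N^{1/3}}G(y').$$

Our goal is to show that $\lambda\approx1$ at most times.

**Proposition 3.** *Suppose that $G\le C$ and*

$$\int_L\tilde G^{\,n}\,dy\le e^{o(N)}|K|.\tag{7}$$

*Then there is a function $\Psi$ on $L$, with $\Psi(0)=0$ and $\Psi\le\frac12\sup_K|z|^2$, whose expected increment in one round is at least $c\,[\varepsilon\mathbf 1_{|\lambda-1|\ge\delta}-o(1)]$, uniformly in $y$.*

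*Proof.* Note that $G\geq1$ on $K$. By the theorems of Brenier and McCann [16], there is a convex function $\varphi$ whose gradient carries the density $\tilde G^n/\int\tilde G^n$ to the uniform law on $K$. We may take it finite everywhere, with $\varphi(0)=0$ and $\nabla\varphi\in\overline{\operatorname{conv}}K$. Its Alexandrov Hessian satisfies $\det D^2\varphi=|K|\,\tilde G^n/\int\tilde G^n$ almost everywhere on $\{\tilde G>0\}$. The arithmetic–geometric mean inequality and (7) give, in the sense of distributions,

$$\Delta\varphi\ge(1-o(1))\,n\,\tilde G .\tag{8}$$

Choose $\gamma=2\sqrt{2/\pi}/(b\sqrt{N\Sigma})$ and put $\hat U=U/|U|$. The step in (1) has the law of $\gamma\eta-2\gamma(\eta\cdot\hat U)_+\hat U$.

The first term is a heat flow for time $\gamma^2$, and it moves $y$ by $O(1)$ with high probability. By (8) it raises $\varphi$ on average by at least $\frac12\gamma^2n\,(G(y)-o(1))$. The second term lowers $\varphi$ by at most $2\gamma(\eta\cdot\hat U)_+\sup_K\hat U\cdot z$, whose mean is $\frac12\gamma^2n\,h/\lambda$.

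The mean increment of $|y|^2/2$ is exactly $\frac12\gamma^2n\,(1-\mathcal E/\lambda)$. Hence $\Psi=\varphi-|y|^2/2$ has the stated properties, because $\gamma^2n$ is of order one. ∎

A function that is bounded above cannot keep increasing. Summing the increments therefore bounds the fraction of rounds with $|\lambda-1|\ge\delta$. It remains to establish (7) for a suitable $K$ and some $\varepsilon(\delta)>0$.

## 4. Analysis of Stationary States

### 4.1. Conditioning on the Persistent State

Below $\alpha_c$, let $\ell$ be the strictly convex function with $\ell(0)=0$ and $\ell'(\mu(\xi))=m(\xi)$, and set $\iota=0$. Above $\alpha_c$, let $\ell(x)=|x|$ and $\iota=1$. Let $\bar y$ minimise

$$\mathcal L(y)=\sum_i\ell((Xy)_i)+\Omega\cdot y+\tfrac\iota2|y|^2 .$$

Then there are $m_i\in\partial\ell((X\bar y)_i)$ with $\Omega=-X^Tm-\iota\bar y$. Consequently

$$U=X^T(s-m)-\iota\bar y .\tag{9}$$

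Given $(\bar y,X\bar y,m)$, let $\mathbb Q$ be the following law for $X$. For an orthonormal basis $(w_j)$ of $\bar y^\perp$, the vectors $\sqrt p\,Xw_j$ are independent centred Gaussians with covariance $\mathsf C=(I+mm^T/N)^{-1}$.

**Lemma 4.** *(a) With probability tending to one, $\bar y$ exists. In probability, the empirical law of the $m_i$ tends to that of $m(\xi)$, and $|\bar y|^2/N$ tends to $b^2(1+Q)$ below $\alpha_c$ and to $H$ above $\alpha_c$. Below $\alpha_c$, with probability tending to one,*

$$U(y)\cdot y\ge c\sqrt N\,|y|-CN\quad\text{for all }y.\tag{10}$$

*(b) Given $(\bar y,X\bar y,m)$ with $\bar y\neq0$, every event has conditional probability at most $p\,\mathbb Q(\cdot)^{1/2}$.*

*Proof.* (a) We use the Gaussian min–max theorem [17]. Let $\Phi$ be the min–max over compact sets of $v^TZy+F(y,v)$, with $Z$ a standard Gaussian matrix and $F$ continuous. Let $\Phi'$ be the same quantity with $v^TZy$ replaced by $|y|\,g\cdot v+|v|\,g'\cdot y$, for independent standard Gaussian vectors $g,g'$. Then $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$. For convex sets and convex–concave $F$, also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$.

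Write $\ell$ through its Legendre transform $\ell^*$, which is continuous on $[-1,1]$. Treat $\Omega/\sqrt N$ as an extra row of $X$, and take $v=(m,\sqrt N)$. For $|y|=\tau\sqrt p$ the auxiliary objective, divided by $N$, is up to $o(1)$

$$\tau\Big[\frac{g\cdot m}N-\sqrt{\alpha\,(1+|m|^2/N)}\Big]-\frac1N\sum_i\ell^*(m_i)+\frac{\iota\alpha\tau^2}2 .$$

This is convex in $\tau$, and strongly concave in $m$ for $\tau>0$. By (2)–(5), the point $m_i=m(g_i/\sqrt\kappa)$, $\tau=\tau_*$ is asymptotically a saddle point. Here $\tau_*=b/\sqrt\kappa$ below $\alpha_c$, and $\tau_*=(1-\phi/\alpha)/\sqrt\kappa>0$ above it.

The limiting maximum over $m$ has a strict minimum at $\tau_*$. Above $\alpha_c$ this follows from the quadratic term. Below $\alpha_c$ it holds because the same $m$ is not optimal for any other $\tau$.

The two comparison inequalities and the convexity of $\mathcal L$ now localise $|\bar y|/\sqrt p$ at $\tau_*$. They also show that $\mathcal L$ exceeds its minimum by $cN$ on the sphere $\tau=2\tau_*$. This gives (10), since $U\cdot y\ge\mathcal L(y)$ below $\alpha_c$.

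Finally, apply the first inequality to the max–min problem, with $m$ restricted to vectors whose empirical law is at a fixed distance from the target. By strong concavity at $\tau_*$ the value is strictly smaller, so this set does not contain the saddle point.

(b) Change variables from $\Omega$ to $\bar y$ and the undetermined $m_i$. The Gaussian densities of $X$ and $\Omega$ combine to give $\mathbb Q$, and the conditional law is $\mathbb Q$ weighted by a Jacobian $J$.

Below $\alpha_c$, $J=\det(X^T\operatorname{diag}(\ell'')X)$. By the Cauchy–Binet formula this is a positive combination of squared $p\times p$ minors of $X$. Under $\mathbb Q$, each has the law of a constant times $\prod_{k<p}\chi^2_k$, with independent factors.

Above $\alpha_c$, let $\mathcal F=\{i:(X\bar y)_i=0\}$. Almost surely $|\mathcal F|<p$, and $|m_i|<1$ on $\mathcal F$. The map $(\bar y,m_{\mathcal F})\mapsto\Omega$ and the constraint $X_{\mathcal F}\bar y=0$ each contribute $\det(X_{\mathcal F}X_{\mathcal F}^T)^{1/2}$. So $J$ is a constant times a part of the same product.

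In both cases $\|J\|_2/\|J\|_1\le\prod_{k<p}(1+2/k)^{1/2}\le p$. The Cauchy–Schwarz inequality finishes the proof. ∎

By passing to subsequences, we may treat the conditioning data as deterministic, with the limits in (a). We may also discard events of $\mathbb Q$-probability at most $e^{-\sqrt N}$.

### 4.2. Single-Agent Inequalities

This subsection concerns $\alpha<\alpha_c$. Given $\xi$, let $x^*\sim\rho_\xi$, $s^*=\operatorname{sgn}x^*$ and $\zeta^*=x^*-\mu$. Let $k^*_\xi$ be the relative entropy of $\zeta^*$ with respect to $N(0,1)$. It is continuous in $\xi$, and bounded by the logarithmic Sobolev inequality.

**Lemma 5.** *Fix $\xi$. Let $\zeta=T(x^*)$, with $T$ increasing, have finite relative entropy $k$ with respect to $N(0,1)$. For every real $t$,*

$$k-k^*_\xi\ge\tfrac12\mathbb E(\zeta-\zeta^*)^2-a\log\frac{b\,\mathbb E\,e_\xi(t+\zeta)}a .$$

*Proof.* We have $-\rho_\xi'/\rho_\xi=(x-\mu)+b(\operatorname{sgn}x-m)$. Both summands are increasing and have mean zero. Their integrals against $\rho_\xi$ over $(x,\infty)$ are therefore $\tau\rho_\xi$ and $(1-\tau)\rho_\xi$, for a function $0\le\tau(x)\le1$. Moreover $\mathbb E\tau=\mathbb E\zeta^{*2}=1-a$. A change of variables gives

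$$k-k^*_\xi=\tfrac12\mathbb E(\zeta-\zeta^*)^2+\mathbb E\zeta^*(\zeta-\zeta^*)-\mathbb E\log T' .$$

Integration by parts shows that the middle term is at least $\mathbb E\,\tau(T'-1)\ge\mathbb E\,\tau\log T'$. Likewise $b\,\mathbb Ee_\xi(t+\zeta)\ge b\,\mathbb E(s^*-m)\zeta\ge\mathbb E(1-\tau)T'$. Apply Jensen's inequality to $\mathbb E(1-\tau)\log T'$, whose weight has total mass $a$. ∎

Introduce

$$\varrho=\frac{b^2}{b^2+\kappa},\quad \omega_0=\frac V\Sigma,\quad \omega=1-\omega_0=\frac{\alpha}{b^2\Sigma},\quad \omega_1=\varrho\,\omega,\quad \omega_2=(1-\varrho)\,\omega .$$

**Lemma 6.** *With $a_0=m'(0)$, we have*

$$a\le a_0\le\omega_0,\qquad \varrho\le\frac{1-\omega}{1-0.9\,\omega},\qquad \mathbb E|m|(1-|m|)\le0.307\,V,$$

$$2\alpha\,\mathbb EDm^2\le\min\Big\{V^2,\frac{(1+Q)\Sigma}6\Big\},\quad \alpha\,\mathbb ED(\xi-m)^2\le\omega_1\Sigma^2,\quad 2\alpha\,\mathbb ED\xi^2\le\tfrac{25}{16}\Sigma^2 .$$

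*Proof.* The function $e^{-b|x|}$ is a mixture of centred Gaussians. So the logarithm of the normalisation of $\rho_\xi$ is convex in $\xi^2$. Hence $a\le a_0$, and $m/\xi$ decreases with $|\xi|$. Also $\rho_0$ is such a mixture, so $(\mathbb E_0|x|)^2\le\frac2\pi\mathbb E_0x^2$. By (5) this reads $a_0^2\le\frac2\pi b^2(1-a_0)$.

The function $-(\log M)'=1/M(t)-t$ is convex [18]. Hence $a/(1-m^2)=(\operatorname{artanh}m)'$ increases with $|\xi|$. If the law of $\xi$ is weighted by $a$, by $1-m^2$ or by $D$, then $|m|$ therefore has a decreasing density on $[0,1]$. Comparison with the uniform law gives

$$\tfrac23\alpha\le\mathbb E\,a(1-m^2)\le a_0V,\qquad \mathbb EDm^2\le\Sigma/3,\qquad \mathbb E|m|(1-|m|)\le(1-\log2)V,$$

where we used $\mathbb ED=\Sigma$. It follows that $\alpha/b^2\le V(1-a_0)/a_0$, which says $a_0\le\omega_0$. Then $2\alpha\,\mathbb EDm^2\le a_0V\Sigma\le V^2$.

With $g=\sqrt\kappa\,\xi$, equations (2) and (4) give $(\mathbb Emg)^2=\alpha(1+Q)$. This is at most $Q$, so $\alpha\le(1+Q)/4$. This gives the other bound on $\mathbb EDm^2$.

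Since $|m|$ and $|g|/|m|$ both increase with $|g|$, Chebyshev's association inequality gives

$$Q\,\mathbb E|g|\le\mathbb E|m|\cdot\mathbb Emg,\qquad \mathbb E|m|\,\mathbb E|g|\le\mathbb Emg .$$

Thus $2Q/\pi\le\alpha(1+Q)\le\frac32(1-Q^2)$, and so $Q\le0.811$. Therefore

$$\frac\kappa{b^2}=\frac V{1+Q}\,\frac\omega{\omega_0}\ge\frac{\omega}{10\,\omega_0},$$

which is the bound on $\varrho$.

Let $\langle\cdot\rangle$ be the average with weight $D/\Sigma$. Its density in $\xi$ has logarithmic derivative $-(b^2/\varrho)(\xi-\varrho m)$. Hence

$$\langle\xi(\xi-\varrho m)\rangle=\varrho/b^2,\qquad \langle m(\xi-\varrho m)\rangle=\varrho\langle a\rangle/b^2 .$$

The first identity bounds $\langle(\xi-m)^2\rangle$ as claimed. Together they give

$$\frac{2\alpha\langle\xi^2\rangle}\Sigma\le2\omega_1+\varrho^2(2\omega\omega_0+\omega_0^2)=1+\varrho^2-(1-\omega_1)^2 .$$

The bound on $\varrho$ implies $2\varrho+\omega_1\le2.29$, because $\omega^2-1.061\,\omega+0.29>0$. So the last expression is at most $1+1.29^2/3<25/16$. ∎

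Now let $s(\xi,x^*)\in\{\pm1\}$ be an arbitrary decision rule. Put

$$B=\beta^2=\frac b\alpha\,\mathbb E|s-s^*||x^*|,\qquad u=\mathbb E(s-m)m,\qquad d=\mathbb E(s-m)(\xi-m),$$

$$f_0=\mathbb E(s-m)\zeta^*=\frac{\alpha(1-B)}b-bd,\qquad V'=V-2u-\frac{u^2}{1+Q},$$

$$\lambda_0^2\,\Sigma=V'+\frac{f_0^2}\alpha+\frac{d^2}{1+Q}.$$

For $0\le\beta\le1$ define $W(\beta)=(1-z)^4$, where $z\in[0,1]$ solves $\beta^2=z^2(3-z)/2$. The function $W$ is decreasing. It is also convex, since $|W'|$ is proportional to $(1-z)^3\sqrt{3-z}/(2-z)$.

**Lemma 7.** *For every rule $s$, we have $V'>0$ and*

$$\begin{aligned}&V'\le(1+\beta)^2\Sigma,\\ &W(\beta)+c\beta\le\lambda_0^2\le1+2.5\beta+3.24\beta^2&&(\beta\le1),\\ &\lambda_0^2\le1+2.5\beta+2\beta^2+1.1\beta^3+\beta^4&&(\beta\ge1).\end{aligned}\tag{11}$$

*Proof.* With $\bar u=u/\Sigma$ and $\bar d=d/\Sigma+\omega_1B$, completing the square gives

$$\lambda_0^2=\omega_0-2\bar u-\frac{u^2}{(1+Q)\Sigma}+\frac{(\omega_1-\bar d)^2}{\omega_1}+\omega_2(1-B)^2.\tag{12}$$

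Put $Y=\xi-\varrho x^*/b$. At fixed $Y$ and $x>0$, the logarithm of the joint density of $(\xi,x^*)$ has $x$-derivative $-(1-\varrho)x-b(1-\varrho m)\le0$. By symmetry, the density of $(Y,x^*)$ is largest at $x^*=0$. There it equals $bD(Y)/2$ times the density of $\xi$ at $Y$. For any function $F$ and real $\vartheta$, it follows that

$$\vartheta\,\mathbb E(s-s^*)F(Y)-\alpha B\le2\,\mathbb E\big(-\vartheta s^*F(Y)-b|x^*|\big)_+\le\tfrac12\vartheta^2\,\mathbb EDF(\xi)^2 .$$

Hence $|\mathbb E(s-s^*)F(Y)|^2\le2\alpha B\,\mathbb EDF^2$.

Apply this with $F(Y)$ equal to $m(Y)$, $Y-m(Y)$ and $Y$. Since $0\le m'\le\omega_0$, Lemma 6 gives, for some $\theta\in[0,\omega_0]$,

$$|\bar u+\theta\omega_1B|\le\omega_0\beta,\qquad|\bar d-\theta\omega_1B|\le\beta\sqrt{2\omega_1},\qquad|\bar u+\bar d|\le\tfrac54\beta.\tag{13}$$

It also gives $u^2\le B(1+Q)\Sigma/6$ when $u\ge0$. Moreover $u\le\mathbb E|m|(1-|m|)\le0.307V$. Since $V'$ decreases in $u$ for $u\geq-1-Q$, we get $V'\ge0.29V$.

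The upper bounds in (11) follow from (12), (13) and $\omega_0\sqrt{\omega_1}\le0.385$.

For the lower bound, first let $\beta\le0.457$ and $t=\min(\beta,0.31)$. Then

$$\bar u\le\omega_0t,\qquad 2B-B^2\le4t^2,\qquad \beta+B\le4t .$$

In (12) use $(\omega_1-\bar d)^2/\omega_1\ge2\tau(\omega_1-\bar d)-\tau^2\omega_1$ with $\tau=1-2t$, and then $\bar d\le\frac54\beta-\bar u$. The terms containing $u$ become $-4t\bar u-u^2/((1+Q)\Sigma)$. For $u\ge0$ they are at least $-4t^2\omega_0-B/6$. For $u<0$ they are nonnegative, because $|u|\le\beta+B$. Thus

$$\lambda_0^2\ge\Lambda(\beta):=1-\tfrac52(1-2t)\beta-4t^2-\beta^2/6 .$$

We now distinguish three ranges.

*Range $\beta\le0.31$.* Here $z\le0.266$. Using $\sqrt{(3-z)/2}\le\sqrt{3/2}\,(1-z/6)$, we find

$$\Lambda-W\ge z\,(0.93-4.24z+3.58z^2-z^3)\ge0.03z .$$

*Range $0.31\le\beta\le0.457$.* Here $\Lambda-W$ is concave, so the end points suffice. At $0.31$ we have $\Lambda>0.305$ and $W<0.292$. At $0.457$ we have $\Lambda>0.146$ and $W<0.1296$.

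*Range $0.457\le\beta\le1$.* Here $W\le0.1296$, and

$$W=\frac{4\sqrt W}{(3-\sqrt W)^2}\,(1-B)^2\le0.207\,(1-B)^2 .$$

Hence

$$\lambda_0^2\ge0.29\,\omega_0+\omega_2(1-B)^2\ge(2.2\,\omega_0+4.8\,\omega_2)\,W .$$

Lemma 6 gives $\omega_2\ge\omega^2/(10-9\omega)$. The last factor in brackets therefore exceeds $1$, because $24.6\,\omega^2-32.8\,\omega+12>0$. Together with $\lambda_0^2\geq0.29\,\omega_0$, this gives a positive margin throughout the range. ∎

### 4.3. Stability of the Volatility

Let $\psi(\chi)=\chi-1-\log\chi$. The next lemma serves both phases. In its applications $\mathcal I$ is an entropy cost, and $B$ is the cost of changing decisions.

**Lemma 8.** *Suppose that (11) holds, that $\lambda\in[c,C]$, and that for real numbers $v_1,v_2,\varsigma$ and $\chi, V'>0$,*

$$\lambda_0^2\Sigma=V'+v_1^2+v_2^2,\qquad \lambda^2\Sigma=\chi V'+(v_1+\varsigma\sqrt{V'})^2+v_2^2,\qquad 2\mathcal I\ge\psi(\chi)+\varsigma^2 .$$

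*For every $\delta>0$ there is $\varepsilon>0$, uniform in these variables, such that $h\le1-B$ and $\mathcal E\geq0$ imply $\mathcal E\,G\le e^{\mathcal I}$.*

*Proof.* Maximising over $\mathcal E$ gives

$$\mathcal EG\le\frac{[\lambda+\varepsilon\lambda\mathbf 1_{|\lambda-1|\ge\delta}+1-B]_+^2}{4\lambda}.$$

So it suffices to show that

$$\Gamma=2\sqrt{\lambda e^{\mathcal I}}-\lambda-1+B$$

is nonnegative and vanishes only if $\lambda=1$. Uniformity then follows by compactness, as $\Gamma\to\infty$ when $B$ or $\mathcal I$ does.

We first show that

$$|\lambda-\lambda_0|^2\le2\mathcal IV'/\Sigma,\qquad \psi(\lambda^2/\lambda_0^2)\le2\mathcal I.\tag{14}$$

The first inequality follows from the triangle inequality and $\psi(\chi)\ge(\sqrt\chi-1)^2$. For the second, let $v=V'/(\lambda_0^2\Sigma)$ and $\theta<1$. Maximisation over $\chi$ and $\varsigma$ gives

$$\theta\,\frac{\lambda^2}{\lambda_0^2}-2\mathcal I\le-\log(1-\theta v)+\frac{\theta(1-v)}{1-\theta v}\le-\log(1-\theta).$$

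Now optimise over $\theta$.

Let $\beta\le1$ and $r=\lambda/\lambda_0$. By (14),

$$2\sqrt{\lambda e^{\mathcal I}}\ge2\sqrt{\lambda_0}\,e^{(r^2-1)/4}\ge\tfrac12\sqrt{\lambda_0}\,(3+r^2).$$

Writing $\sqrt{\lambda_0}=1\pm z$ with $z\ge0$, we obtain

$$\Gamma\ge\tfrac12\sqrt{\lambda_0}\,(r-\sqrt{\lambda_0})^2+\big[B-\tfrac12z^2(3\pm z)\big].$$

The bracket is positive unless $\beta=z=0$. For the minus sign this is the lower bound in (11). For the plus sign, a nonpositive bracket forces $\beta\le\sqrt2z$. Then (11) gives $(1+z)^4\le1+3.54z+6.48z^2$, which is false for $z>0$. Hence $\Gamma\geq0$, with equality only if $\lambda_0=r=1$.

Let $\beta\ge1$. We have $\Gamma\ge B-(\sqrt\lambda-1)^2+\sqrt\lambda\,\mathcal I$, which is positive if $\sqrt\lambda<1+\beta$. Otherwise use $\lambda\le\lambda_0+(1+\beta)(\mathcal I+\frac12)$, which follows from (11) and (14). This gives

$$\Gamma\ge B-1-\lambda+(1+\beta)(2+\mathcal I)\ge\beta^2+1.5\beta+0.5-\lambda_0 .$$

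The last expression is positive by (11), since $1.9\beta^3+1.25\beta^2-\beta-0.75>0$. ∎

### 4.4. The Non-Ergodic Phase

Define $\xi_i$ by $(X\bar y)_i=\mu(\xi_i)$. Their empirical law converges weakly by Lemma 4, and their second moments are bounded. So it tends to $N(0,1/\kappa)$ in the $1$-Wasserstein distance $d_1$.

Write $y=l\bar y+rw$, with $r\geq0$, $w\perp\bar y$ and $|w|^2=p$. Then $dy=Z_0\,r^{p-2}\,dl\,dr\,dw$, where $dw$ is the uniform probability measure and $Z_0$ is a constant. Under $\mathbb Q$, the vector $\zeta=Xw$ has law $N(0,\mathsf C)$. Its density relative to $N(0,I)$ is

$$(1+|m|^2/N)^{1/2}\,e^{-(m\cdot\zeta)^2/2N}.\tag{15}$$

Let $\nu_w$ be the empirical law of the pairs $(\xi_i,\zeta_i)$, and $\nu^*$ the law of $(\xi,\zeta^*)$. Put $k^*=\mathbb Ek^*_\xi$.

**The set $K$.** Let $\mathcal T=\{w:d_1(\nu_w,\nu^*)\le\delta_N\}$, with $\delta_N\to0$ slowly, and let $|\mathcal T|$ be its measure. Change measure to independent $\zeta_i^*$ and use $\mathbb Em\zeta^*=0$ in (15). This gives $\mathbb E_{\mathbb Q}|\mathcal T|\ge e^{-Nk^*-o(N)}$.

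For the second moment, take $w,w'$ at angle $\vartheta$. Given $\zeta$, the density of $\zeta'$ is at most $\sqrt2$ times that of $\zeta\cos\vartheta+g\sin\vartheta$, with $g$ standard Gaussian. If $w'\in\mathcal T$, then

$$b\sum_ie_{\xi_i}(\mu(\xi_i)+\zeta'_i)\le p+o(N).$$

Condition $g$ on this inequality. The relative entropy of the conditioned law is minus the logarithm of the probability of the inequality. It is at least the sum of the relative entropies of the marginals. Apply Lemma 5 to each marginal, and use the homogeneity of $e_\xi$, Jensen's inequality and $\sum_ia(\xi_i)=p+o(N)$. The result is

$$\mathbb Q(w'\in\mathcal T\mid\zeta)\le e^{-Nk^*+o(N)}(\sin\vartheta)^{-p+o(N)} .$$

The angle has density $O(\sqrt p)\sin^{p-3}\vartheta$. Angles with $\sin\vartheta$ below a small constant have total mass at most $e^{-Nk^*}$. Hence $\mathbb E_{\mathbb Q}|\mathcal T|^2\le e^{o(N)}(\mathbb E_{\mathbb Q}|\mathcal T|)^2$. By the Paley–Zygmund inequality, $|\mathcal T|\ge e^{-Nk^*-o(N)}$ with $\mathbb Q$-probability at least $e^{-o(N)}$.

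By Gaussian isoperimetry, outside probability $e^{-\sqrt N}$ the matrix $X$ is within Hilbert–Schmidt distance $o(1)$ of this event. Such a perturbation changes every $\nu_w$ by $o(1)$. So after enlarging $\delta_N\to0$, we may assume the lower bound on $|\mathcal T|$. Put

$$K=\{l\bar y+rw:\ |l-1|\le1/N,\ |r-1|\le1/N,\ w\in\mathcal T\}.$$

Then

$$|K|\ge Z_0\,e^{-Nk^*-o(N)},\qquad \sup_K|z|^2\le CN.\tag{16}$$

**The integral of $\tilde G^p$.** We work on the event where (6) and (10) hold. There $\mathcal E\geq0$ by (9), $G\le C$, and $\tilde G$ vanishes unless $l$ and $r$ are bounded.

Fix $y$ and put $\tilde s=s-m$. Resolve (9) along $\bar y$, along $w$, and in the remaining directions:

$$|U|^2=\frac{(\tilde s\cdot X\bar y)^2}{|\bar y|^2}+\frac{(\tilde s\cdot\zeta)^2}p+\chi\,\tilde s^T\mathsf C\tilde s.\tag{17}$$

Under $\mathbb Q$, the variable $p\chi$ is $\chi^2_{p-2}$ and is independent of $\zeta$.

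We apply the theorems of Sanov and Cramér [19], together with (15). The pair $(\nu_w,\chi)$ obeys a large deviation upper bound at speed $N$, with good rate function

$$k(\nu)+\tfrac12(\mathbb E_\nu m\zeta)^2+\tfrac\alpha2\psi(\chi).$$

Here $\nu$ has first marginal $N(0,1/\kappa)$, and $k(\nu)$ is the mean relative entropy of $\zeta$ given $\xi$ with respect to $N(0,1)$. The bound holds in $d_1$, because $|\zeta|^2/N$ is exponentially tight.

Consider a limit point $(l,r,\nu,\chi)$ with finite rate and $r>0$. Couple $\zeta$ increasingly with $x^*$, given $\xi$, and put $\Delta=\zeta-\zeta^*$. Then $s=\operatorname{sgn}(l\mu+r\zeta)$ is a decision rule as in section 4.2. Define

$$\mathcal I=\tfrac12\psi(\chi)+\frac{\mathbb E\Delta^2+(\mathbb Em\Delta)^2}{2\alpha}.$$

Along any sequence approaching this limit point, we have three facts.

1. *Energy.* By (9), $\mathcal E\to\frac b\alpha\mathbb Ee_\xi(l\mu+r\zeta)$. Lemma 5 and Jensen's inequality show that the rate is at least $k^*+\alpha[\mathcal I-\log(\mathcal E/r)]$.

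2. *Volatility.* By (17), $\lambda^2\Sigma\to\chi V'+(f_0+\mathbb E\tilde s\Delta)^2/\alpha+d^2/(1+Q)$. The Cauchy–Schwarz inequality, for the quadratic form $\mathbb E\Delta^2+(\mathbb Em\Delta)^2$, gives $(\mathbb E\tilde s\Delta)^2\le V'[\mathbb E\Delta^2+(\mathbb Em\Delta)^2]$. So $\lambda$ has the form required in Lemma 8.

3. *Support function.* For $z\in K$ and bounded continuous $t(\xi)$,
$$U\cdot z\le\sum_i\big[e_{\xi_i}((Xz)_i+t(\xi_i))-\tilde s_i\,t(\xi_i)\big].$$
Hence $\limsup h\le\frac b\alpha[\mathbb Ee_\xi(x^*+t)-\mathbb E\tilde st]$. Since $s$ increases with $x^*$, it has the form $\operatorname{sgn}(x^*+t_0(\xi))$ with $t_0\in[-\infty,\infty]$. Approximating $t_0$ by $t$ gives $\limsup h\le\frac b\alpha\mathbb E\tilde sx^*=1-B$.

Moving $y$ by $N^{1/3}$ changes only $o(N)$ decisions, since $\nu$ gives no mass to $l\mu+r\zeta=0$. So these limits also bound $\tilde G$. Limit points with $r=0$ do not contribute, because of the factor $r^{p-2}$.

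Varadhan's upper bound, followed by Lemmas 7 and 8, now gives

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{(6),(10)}\int\tilde G^p\,dy\Big]\le Z_0\,e^{-Nk^*+o(N)}\,\sup\big(\mathcal E\,G\,e^{-\mathcal I}\big)^p\le Z_0\,e^{-Nk^*+o(N)} .$$

Markov's inequality and (16) prove (7). Proposition 3 then yields

$$\frac1T\sum_{t<T}\mathbb P_\eta(|\lambda-1|\ge\delta)\le\frac{CN}{\varepsilon T}+o(1).$$

This proves Theorem 1 for $\alpha<\alpha_c$. In particular, the value (4) does not depend on the choice of $b$.

### 4.5. The Ergodic Phase

Let $L$ be spanned by the rows with $i\in\mathcal F$. Then $cN\le n=|\mathcal F|\le\min(N,p-1)$ and $\bar y\perp L$.

**Freezing.** Put $v(t)=y(t)-\tau_t\bar y$, where $\tau_t=\gamma\sqrt{2/\pi}\sum_{j<t}|U(y(j))|^{-1}$. By (9), the mean increment of $v$ is a negative multiple of $X^T\tilde s$. Moreover

$$v\cdot X^T\tilde s=\tilde s\cdot Xy-\tau_t\,\tilde s\cdot X\bar y\ge0 .$$

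The increments have bounded moments, so $\mathbb E_\eta|v(t)|^4\le C_Nt^2$.

An agent $i\notin\mathcal F$ has $s_i=m_i$ unless $|v(t)|\ge c_Nt$. On that exceptional event, the drift in Proposition 3 changes by at most $C_N(1+|v(t)|)$. The expected error is thus $O(1/t)$ at fixed $N$, and it disappears as $T\to\infty$. It remains to prove (7) with these agents frozen.

**The set $K$.** Use coordinates $x=X_{\mathcal F}y$ on $L$, and put $e_i(x)=|x|-m_ix$. Then $n\mathcal E=\sum_{\mathcal F}e_i(x_i)$.

Under the product law $\pi=Z^{-1}e^{-n\mathcal E}dx$, the signs have means $m_i$. The $e_i(x_i)$ are unit exponentials, independent of the signs. Also $\mathbb E_\pi e_i(x_i+t)\le1+(1-m_i^2)t^2/2$.

Let $q=N^{-1}\sum_im_i^2(1-m_i^2)$. For a large constant $C$, define $K$ by

$$\sum_{\mathcal F}e_i(x_i+\theta m_i)\le n+\tfrac12N\theta^2q+N^{3/4}\qquad\text{for all }|\theta|\le C .$$

Chebyshev's inequality on a grid of values of $\theta$ gives $\pi(K)\to1$. Hence $|K|\ge Ze^{n-o(N)}$.

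Put $u=\tilde s\cdot m/N$. Optimising the shift $\theta$, as in fact 3 above, gives

$$h\le1-B+o(1),\qquad B=\beta^2=\frac{Nu^2}{2nq}.$$

**The integral of $\tilde G^n$.** For fixed $s$, equation (9) gives $\lambda^2\Sigma=\chi V'+H+o(1)$, where $p\chi$ is $\chi^2_{p-1}$ under $\mathbb Q$. We take $\lambda_0^2\Sigma=V'+H$ and $\mathcal I=\psi(\chi)/2$, and check (11) for the limiting values.

The law of $|m|$ on $[0,1)$ has a decreasing density. Therefore

$$V\ge\tfrac23\phi,\qquad q\le V/5,\qquad u\le V/4 .$$

Next,

$$\Sigma\ge\tfrac23\phi+(1-\phi/\alpha)^2\ge\tfrac59\min(\alpha,1)\ge\tfrac59\,\frac nN .$$

Hence $|u|\le0.85\beta\Sigma$ and $u^2\le0.4B\Sigma$. This yields

$$\max\{1-1.7\beta-0.4\beta^2,\ 7/16\}\le\lambda_0^2\le1+1.7\beta .$$

The lower bound is at least $\Lambda(\beta)$ for $\beta\le0.31$, and it exceeds $W(\beta)$ for $\beta\ge0.31$. Since also $V'\le\lambda_0^2\Sigma$, all of (11) holds.

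The set where more than $N/\sqrt{\log N}$ coordinates satisfy $|x_i|\le N^{-1/10}$ has superexponentially small $\pi$-measure. It can be ignored, because $\mathcal E$ is bounded on the support of $\tilde G$. Elsewhere, moving $y$ by $N^{1/3}$ changes only $o(N)$ signs.

The volume element in $\mathcal E$ is $Ze^{n+o(N)}\mathcal E^{n-1}d\mathcal E$, and the rate for $\chi$ is $p\mathcal I\ge n\mathcal I$. So by Lemma 8,

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{(6)}\int\tilde G^n\,dx\Big]\le Ze^{n+o(N)}\sup\big(\mathcal EGe^{-\mathcal I}\big)^n\le Ze^{n+o(N)} .$$

Markov's inequality gives (7), and Theorem 1 is proved. ∎

## 5. The Phase Diagram and the Linear Payoff

The two branches of the volatility meet at $\alpha_c$. As $b\to\infty$ in (4), or $\alpha\downarrow\alpha_c$ in (3), both tend to $(1-Q)/2\approx0.11$.

At the other end, $\alpha\to0$ forces $b\to0$. The proof of Lemma 6 gives $a_0V\le\alpha\le a_0$ and $Q\le a_0\mathbb E\xi m\le2a_0$. Since $a_0\sim b\sqrt{2/\pi}$, we obtain

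$$\sigma^2\sim\frac1{\pi\alpha}\qquad(\alpha\to0).\tag{18}$$

This has the $1/\alpha$ scaling found for the batch game in [5]. In the same limit $\omega_0\to0$, and $\omega_1\le(1+Q)/\Sigma\to0$.

*Proof of Theorem 2.* By scale invariance, we may write the step as

$$-\gamma\lambda\,(g^2\hat U+g\,\eta_\perp),\qquad g=\eta\cdot\hat U,\quad\gamma=\frac2{b\sqrt{N\Sigma}},$$

where $\eta_\perp$ is the part of $\eta$ orthogonal to $U$. In the definition of $G$, replace the denominator $\lambda$ by $\lambda^2$.

In the proof of Proposition 3, convolve $\varphi$ with a Gaussian of covariance $N^{-1/2}I$. This displaces points by $O(N^{1/4})$, well within the radius that defines $\tilde G$. By (16) the new Hessian has norm $O(N^{3/4})$. So the absence of noise in the direction $\hat U$ changes the Laplacian by only $o(p)$. The mean increment of $\varphi$ is then at least $\frac12\gamma^2p\,[\lambda^2G-h-o(1)]$. That of $|y|^2/2$ is $\frac12\gamma^2p\,[\lambda^2-\mathcal E+o(1)]$. Thus Proposition 3 remains valid.

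Section 4.4 also remains valid, provided that $\mathcal EG\le e^{\mathcal I}$ for the new $G$. Maximising over $\mathcal E$ and using $2e^{\mathcal I/2}\geq2+\mathcal I$, we see that it suffices to prove

$$2(\lambda-1)^2\le B+\lambda\mathcal I.\tag{19}$$

Gordon's and Chevet's inequalities show that, with probability tending to one,

$$\Big|\frac{U(y)\cdot y}{\sqrt N\,|y|}-\sqrt{\frac2{\pi\alpha}}\Big|\le\sqrt2+o(1)\qquad\text{for all }y\ne0 .$$

Now $|U(y)|$ lies between the minimum and the maximum of $U(z)\cdot z/|z|$. So (18) gives $|\lambda-1|\le1/10$ everywhere when $\alpha$ is small. This proves (19) for $B\ge1/50$.

For $B<1/50$ and small $\alpha$, the weights $\omega_0,\omega_1$ are small. Then (12) and (13) give $|\lambda_0-1|\le0.3\beta$ and $V'/\Sigma\le1/20$. By (14), $|\lambda-\lambda_0|^2\le\mathcal I/10$. These two bounds imply (19). ∎

## 6. Conclusions

We have determined the volatility of a best-strategy MG, with Gaussian inner-product strategies and the sign payoff, for all $\alpha\ne\alpha_c$ from a *tabula rasa* start. The volatility concentrates on a single value at almost all times. Below $\alpha_c$ it exceeds the independent-agent expression $(1-Q)/2$ by the collective term $\alpha/2b^2$. This term accounts for the divergence as $\alpha\to0$ and vanishes at the transition.

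We have not treated the critical point, biased starts, or the linear payoff for $\alpha\ge\alpha_0$. With the linear payoff the temperature is proportional to $\sigma_t^2$ rather than $\sigma_t$, and Lemma 8 is too weak to control this stronger feedback.

For the linear payoff, the generating functional analysis of [9] finds identical macroscopic dynamics for inner-product and look-up-table strategies. We therefore conjecture that (4) is also the *tabula rasa* volatility of the standard on-line MG with random information, for all $\alpha<\alpha_c$.
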